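# HOW THE INFORMATION HALLUCINATED BY GP-BUCB DEPENDS ON ITS EXPLORATION PARAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GP-BUCB builds a batch by repeatedly maximizing the score $\mu+\beta^{1/2}\sigma$, updating $\sigma$ as if the pending observations had arrived. This paper asks whether a larger $\beta$ gives a more informative batch. For independent decisions it does. For correlated decisions, a relative increase of order $B^{-1/2}$ can cut the information in a batch of size $B$ from order $B$ to less than one nat.

The worst case is determined up to constants. Let $\beta$ be multiplied by $e^\varepsilon>1$, and let $\gamma_1$ bound the information in one observation. If batches end when the top score falls to a common level, the information drops by a factor of at most $1+3\gamma_1/\varepsilon$, and this order is attained. For such batches and the linear, squared exponential and Matérn ($\nu>d/2$) kernels on compact sets, the loss is an additive $O(1/\varepsilon)$, whatever the batch length. If batches have a common size, the factor is $O(1+\gamma_1/\varepsilon+1/\varepsilon^2)$, which is attained for $\gamma_1\ge\frac12\log2$.

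## REFERENCES CITED

[1] A. Krause, T. Desautels, and J. W. Burdick. US Patent 9,342,786 B2, 2016. See also Desautels, Krause, and Burdick, JMLR 15, 2014.

[2] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.

[3] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming 14, 1978.

[4] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. UAI, 2005.

[5] D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Near-linear time Gaussian process optimization with adaptive batching and resparsification. arXiv:2002.09954.

[6] S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.

[7] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.

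[8] F. Teufel, C. Stahlhut, and J. Ferkinghoff-Borg. Batched energy-entropy acquisition for Bayesian optimization. arXiv:2410.08804.

[9] P. Bougerol. Kalman filtering with random coefficients and contractions. SIAM J. Control Optim. 31, 1993.

[10] J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations 26, 1977.

[11] A. Lewis, G. López-Acedo, and A. Nicolae. Horoballs and the subgradient method. Preprint, 2024.

[12] C. Criscitiello and J. Kim. Horospherically convex optimization on Hadamard manifolds, Part I. Preprint, 2025.

[13] S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

## TECHNICAL FIELD

This paper concerns batch selection with Gaussian process models, and in particular the effect of the exploration parameter on the information that a batch collects.

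## BACKGROUND

A laboratory that runs experiments in parallel must choose them before seeing their outcomes. GP-BUCB [1] does so by hallucinating the pending observations, which shrinks the posterior variance and leaves the mean fixed. To offset the resulting overconfidence, the sequential parameter $\alpha$ is inflated to $\beta=e^{2C}\alpha$, where $C$ bounds the hallucinated information.

This prescription is circular: $C$ determines $\beta$, which determines the batch, whose information $C$ must bound. The authors of [1] point this out and remark that a larger $\beta$ typically produces more information. They avoid the circle by taking $C$ to be the largest information that any batch could have. They neither prove nor quantify the remark.

The closest earlier comparison concerns $\beta=\infty$. The rule is then uncertainty sampling, which collects at least $1-1/e$ of the information of any batch of its size [3, 4]. For a batch that exactly maximizes mean reward plus a multiple of information, as proposed in [8], monotonicity in the multiplier follows by an exchange argument. Neither argument covers GP-BUCB at finite $\beta$, whose score is not the marginal gain of such an objective.

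Later work sharpens the bound on variance shrinkage within a batch [5], removes the multiplicative batch penalty for Thompson sampling without an initialization phase [6], and bounds the information in the points that GP-UCB actually selects [7]. To my knowledge, none of it compares the information at two finite values of $\beta$.

Three ideas are borrowed below. Kalman updates with the *same* observation are nonexpansive in the Riemannian distance between covariance matrices [9]. Two points pushed by the same moving convex set do not drift apart [10]. Steps towards horoballs obey Euclidean-type distance estimates [11, 12], and Lemma 4(b) is a matrix form of this fact. Here these ideas are applied to two greedy runs that select *different* observations.

## SUMMARY

The first result is that monotonicity in $\beta$ holds for independent decisions and can fail almost completely under correlation (Proposition 1 and Example 2).

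The main result compares two runs at the moments when their top scores reach the same level. Monotonicity then holds for every kernel, up to an error governed by the *squares* of the individual information gains (Theorem 3). The multiplicative loss tends to one as single observations become weak. For standard smooth kernels the additive loss is bounded however long the batches are.

A further result treats batches of equal size and extends the $1-1/e$ guarantee to finite $\beta$ (Theorem 6). Matching examples follow (Theorem 8).

Finally, the circular definition of $C$ is examined. Once the uninflated batch carries more than a logarithmic amount of information, every self-consistent $C\ge1$ is at least a quarter of the worst-case value for the current posterior (Corollary 9).

## DETAILED DESCRIPTION

Let $\mu$ and $k$ be the mean and kernel of the Gaussian process $f$ at the start of a batch. The decision set $D$ is finite, or compact with $\mu$ and $k$ continuous. Observation noise is independent and Gaussian with a common positive variance. Rescaling $f$ makes that variance $1$ without changing any selection or any information. Logarithms are natural.

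For a sequence $A=(x_1,\dots,x_n)$, with repeats allowed, let $\sigma_A$ be the posterior standard deviation given observations at $A$. Write $\sigma_t$ for the same quantity after the first $t$ decisions. Put $g(s)=\frac12\log(1+s^2)$ and

$$g_t=g(\sigma_{t-1}(x_t)),\qquad I(A)=\sum_t g_t,\qquad Q(A)=\sum_t g_t^2. \tag{1}$$

Then $I(A)$ is the mutual information between $f$ and the observations. Neither $I(A)$ nor $\sigma_A$ depends on the order of $A$, and adding decisions never increases $\sigma_A$. Let $\gamma_n$ be the largest information of a sequence of length $n$, so that $g_t\le\gamma_1$. Two elementary inequalities will be used:

$$g(cs)\le c^2g(s)\quad(c\ge1),\qquad \frac1{1-e^{-y}}\le1+\frac1y\quad(y>0). \tag{2}$$

Within a batch, GP-BUCB with parameter $\beta>0$ selects

$$x_t\in\operatorname*{argmax}_{x\in D}\ \big[\mu(x)+\beta^{1/2}\sigma_{t-1}(x)\big]. \tag{3}$$

The bracket is the *score* of $x$. Ties may be broken arbitrarily, and differently in different runs. There are two ways to end the batch.

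- **By size.** Stop after $B$ selections. The information is denoted $I_B(\beta)$.
- **By level.** Given $L>\max\mu$, stop as soon as every score is at most $L$. The information is denoted $I^L(\beta)$.

For constant $\mu$, the second rule is the variance threshold that ends the initialization in [1]. It always terminates. Each selection has standard deviation above $(L-\max\mu)/\beta^{1/2}$, and this can happen only finitely often in a sufficiently small neighborhood of any point.

Without correlation, the remark in [1] is exactly right.

**Proposition 1.** *If $D$ is finite, $k$ is diagonal and $\beta'>\beta$, then $I_B(\beta')\ge I_B(\beta)$.*

*Proof.* The standard deviation at the $j$-th selection of $x$ depends only on the pair $(x,j)$ and is nonincreasing in $j$. Each batch therefore consists of $B$ top-scoring pairs. Suppose pair $p$ is used only under $\beta$ and pair $p'$ only under $\beta'$. Adding the two score comparisons gives $(\sqrt{\beta'}-\sqrt\beta)(\sigma_{p'}-\sigma_p)\ge0$. Match such pairs one to one and sum $g$. ∎

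With correlation, one changed selection can redirect the whole batch. In all examples $\beta=1$; multiplying the means by $\sqrt\beta$ gives any other value. The symbols $\xi$ and $\zeta$, with or without subscripts, denote independent standard normal variables.

**Example 2.** *For $B\ge64$ and $0<\eta\le1/(127\sqrt B)$, there is a finite instance with $k(x,x)\le1$ such that*

$$I_B(1)\ge\tfrac{B-1}{2}\log2,\qquad I_B\big((1+\eta)^2\big)<0.4 .$$

*Proof.* Put $s=40\eta$. Then $\eta<10^{-3}$, $s<0.04$ and $Bs^2\le0.1$. Use the following decisions.

| decision | $f-\mu$ | $\mu$ | initial score, $\beta=1$ | initial score, $\beta=(1+\eta)^2$ |
|---|---|---|---|---|
| $z$ | $\xi_1$ | $s-0.1\eta-1$ | $s-0.1\eta$ | $s+0.9\eta$ |
| $w$ | $(\xi_1+\xi_2)/2$ | $s-1/\sqrt2$ | $s$ | $s+\eta/\sqrt2$ |
| $p$ | $s\xi_2$ | $-0.92s$ | $0.08s$ | $(0.08+\eta)s$ |
| $x_1,\dots,x_B$ | $\zeta_1,\dots,\zeta_B$ | $-1$ | $0$ | $\eta$ |

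The first run selects $w$. The variances of $\xi_1$ and $\xi_2$ become $5/6$, and that of $f(w)$ becomes $1/3$. Since $\sqrt{5/6}<0.92$, the scores of $z,w,p$ are now all negative. The run then selects $B-1$ distinct $x_i$, each worth $\frac12\log2$.

The second run selects $z$. The variances at $z$ and $w$ become $1/2$ and $3/8$, so both scores are negative. After $j<B$ selections of $p$, the score of $p$ is at least $s(1+js^2)^{-1/2}-0.92s>0.03s>\eta$. The run therefore selects $p$ until the batch is full. Its information is at most $\frac12\log2+\frac12\log1.1<0.4$. ∎

Although two runs may have no selection in common, they can be compared closely at equal levels.

**Theorem 3.** *Let $\beta'=e^\varepsilon\beta$ with $\varepsilon\ge0$. Let $A$ and $A'$ be the batches for $\beta$ and $\beta'$, ended at the same level $L$. For every $x$ with $k(x,x)>0$,*

$$\varepsilon\big(I(A)-I(A')\big)+\Big(\log\frac{\sigma_A(x)}{\sigma_{A'}(x)}\Big)^2\le Q(A)+Q(A'). \tag{4}$$

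*If $\varepsilon>0$, then also*

$$I(A)\le\Big(1+\frac{3\gamma_1}{\varepsilon}\Big)I(A'). \tag{5}$$

The idea is that, once covariances are multiplied by $\beta$, the two runs obey the same rule from different starting points. The proof shows that they can drift apart only through the finite size of their steps.

On a finite set containing $x$ and all selected decisions, factor the kernel as $k(y,y')=\phi_y^\top\phi_{y'}$. For any sequence $A$ in this set, put $V_A=\mathrm{Id}+\sum_{y\in A}\phi_y\phi_y^\top$, so that $\sigma_A^2(y)=\phi_y^\top V_A^{-1}\phi_y$. For two sequences $A,A'$, let $u_1\ge u_2\ge\cdots$ be the logarithms of the eigenvalues of

$$M=V_{A'}^{-1/2}V_AV_{A'}^{-1/2},\qquad\text{and put}\qquad \Psi=\sum_iu_i^2 .$$

This is the squared Riemannian distance between the two posterior covariances. Exchanging $A$ and $A'$ negates the $u_i$ and preserves $\Psi$.

**Lemma 4.** *Let $A,A'$ be arbitrary sequences. Append to $A$ a decision $y$ with gain $g=g(\sigma_A(y))>0$.*

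*(a) Each $u_i$ moves to some $u_i^+\ge u_i$. The intervals $(u_i,u_i^+)$ are disjoint and have total length $2g$.*

*(b) $\Psi$ increases by at most $4g(g+h)$, where $h=\log\big(\sigma_{A'}^2(y)/\sigma_A^2(y)\big)$ is evaluated before the step.*

*Proof.* The step replaces $M$ by $M+\psi\psi^\top$, where $\psi=V_{A'}^{-1/2}\phi_y$. Note that $|\psi|^2=\sigma_{A'}^2(y)$ and $\psi^\top M^{-1}\psi=\sigma_A^2(y)$.

Eigenvalue interlacing for a positive rank-one update gives $u_i\le u_i^+\le u_{i-1}$, with $u_0=\infty$. The determinant is multiplied by $1+\sigma_A^2(y)=e^{2g}$. This proves (a).

For (b), let $M_\tau=M+\tau\psi\psi^\top$ for $0\le\tau\le1$, with orthonormal eigenvectors $e_i$ and eigenvalues $\lambda_i$. Put

$$v=\psi^\top M_\tau^{-1}\psi=\frac{\sigma_A^2(y)}{1+\tau\sigma_A^2(y)},\qquad p_i=\frac{(e_i^\top\psi)^2}{\lambda_iv}.$$

The $p_i$ sum to one, and $\sum_ip_i\lambda_i=|\psi|^2/v$. By Jensen's inequality,

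$$\frac{d}{d\tau}\operatorname{tr}(\log M_\tau)^2=2\psi^\top M_\tau^{-1}(\log M_\tau)\psi=2v\sum_ip_i\log\lambda_i\le2v\log\frac{|\psi|^2}{v}.$$

Substitute $\ell=\log(1+\tau\sigma_A^2(y))$. Then $d\ell=v\,d\tau$ and $\log(|\psi|^2/v)=h+\ell$. The increase is therefore at most $\int_0^{2g}2(h+\ell)\,d\ell=4g(g+h)$. ∎

*Proof of Theorem 3.* Build the two batches together, always advancing a run whose current top score is at least that of the other. Stop when both top scores are at most $L$. This produces exactly $A$ and $A'$.

Let $\sigma,\sigma'$ be the current standard deviations. When the $\beta$ run selects $y$, its score there is at least every score of the other run. In particular

$$\mu(y)+\sqrt{\beta'}\,\sigma'(y)\le\mu(y)+\sqrt\beta\,\sigma(y).$$

The mean cancels, and Lemma 4 applies with $h\le-\varepsilon$. When the $\beta'$ run advances, the same reasoning applies with the roles exchanged and $h\le\varepsilon$. Since $\Psi$ starts at zero, its final value satisfies

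$$\tfrac14\Psi\le Q(A)+Q(A')-\varepsilon\big(I(A)-I(A')\big). \tag{6}$$

The ratio $\sigma_{A'}^2(x)/\sigma_A^2(x)$ lies between the extreme eigenvalues of $M$. Hence $(\log(\sigma_A(x)/\sigma_{A'}(x)))^2\le\Psi/4$, and (4) follows.

For (5), the term $Q(A)$ must be removed, because it can exceed $\varepsilon I(A)$. This is done by showing that $\Psi$ retains most of it. Put $c=2\gamma_1$ and

$$\chi(u)=\begin{cases}2u,&0\le u\le c,\\ 2c,&\text{otherwise,}\end{cases}\qquad H(u)=\int_0^u\chi .$$

Then $H(u)\le u^2$ for all real $u$. For $0\le\ell\le c$, the function $\chi$ is at most $2\ell$ on $[0,\ell]$ and at least $2\ell$ elsewhere. Its integral over any set of length $\ell$ is therefore at least $\ell^2$.

By Lemma 4(a), a step of $A$ with gain $g$ raises $\sum_iH(u_i)$ by at least $4g^2$. A step of $A'$ with gain $g'$ moves the $u_i$ down by a total of $2g'$, so it lowers that sum by at most $2c\cdot2g'=8\gamma_1g'$. Consequently

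$$\Psi\ge\sum_iH(u_i)\ge4Q(A)-8\gamma_1I(A').$$

Together with (6), this gives $\varepsilon(I(A)-I(A'))\le Q(A')+2\gamma_1I(A')\le3\gamma_1I(A')$. ∎

For common kernels the right side of (4) stays bounded while the information grows without limit.

**Corollary 5.** *Let $\bar\gamma_j$ be the maximum information gain of the prior kernel, and suppose $\bar Q=\sum_{j\ge1}(\bar\gamma_j/j)^2<\infty$. Then, after any earlier observations and for every mean, every level and every $\varepsilon>0$,*

$$I^L(\beta)\le I^L(e^\varepsilon\beta)+2\bar Q/\varepsilon .$$

*Two batches with the same $\beta$ and $L$ but different tie-breaking have posterior standard deviations within a factor $\exp\sqrt{2\bar Q}$ of each other everywhere. On a compact subset of $\mathbb R^d$, $\bar Q$ is finite for the linear kernel, the squared exponential kernel, and Matérn kernels with $\nu>d/2$.*

*Proof.* Keep the $j$ selections with the largest gains, and delete all other selections and all earlier observations. The retained gains can only increase, and their sum is then at most $\bar\gamma_j$. So the $j$-th largest gain is at most $\bar\gamma_j/j$, and $Q(A)\le\bar Q$ for every $A$. Now apply (4), with $\varepsilon=0$ for the second assertion.

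For the three kernels, $\bar\gamma_j$ is respectively $O(\log j)$ and $O(\log^{d+1}j)$ [2], and $O(j^{d/(2\nu+d)}\operatorname{polylog}j)$ [13, 7]. The series converges in each case, in the last because $4\nu>2\nu+d$. ∎

Batches of equal size are considered next, in a form that also covers runs with real feedback. Fix a function $m$ on $D$ that attains its maximum. Call a sequence *$b$-plausible* if $m(x_t)+b\,\sigma_{t-1}(x_t)\ge\max m$ for every $t$. With $m=\mu$, every batch produced by (3) is $\sqrt\beta$-plausible.

**Theorem 6.** *Let $0<b<b_-\le b_+$, and let $A$ be any $b$-plausible sequence of length $B$. Let $A'$ have length $B$, with each $x_t'$ maximizing some function $U_t$ that satisfies*

$$m+b_-\sigma'_{t-1}\le U_t\le m+b_+\sigma'_{t-1},$$

*where $\sigma'_t$ denotes the standard deviation along $A'$. Put $\varepsilon=2\log(b_-/b)$, $\kappa=b_+/b_-$,*

$$K=1+\frac{2+4\gamma_1}{\varepsilon},\qquad\Lambda=\kappa^2\Big(1+\frac4\varepsilon\Big)^2 .$$

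*Then*

$$I(A')\ge\frac{1-e^{-K/\Lambda}}{K}\,I(A)\ge\frac{I(A)}{K+\Lambda}. \tag{7}$$

*In particular, for every $\varepsilon>0$,*

$$I_B(\beta)\le\Big(2+\frac{10+4\gamma_1}{\varepsilon}+\frac{16}{\varepsilon^2}\Big)I_B(e^\varepsilon\beta). \tag{8}$$

With $\kappa=1$ and $\varepsilon\to\infty$, the first factor in (7) tends to $1-1/e$. The last step of the proof is the recursion of [3].

*Proof.* Fix $j\le B$. Let $P$ consist of the first $j-1$ decisions of $A'$, and put $s=\sigma_P(x_j')$. For every $x$,

$$m(x)+b_-\sigma_P(x)\le U_j(x_j')\le\max m+b_+s,$$

and hence

$$\sigma_P(x)\le\frac{\max m-m(x)}{b_-}+\kappa s. \tag{9}$$

Let $s_t=\sigma_{t-1}(x_t)$ along $A$. Let $\tilde s_t$ be the standard deviation at $x_t$ given both $P$ and $x_1,\dots,x_{t-1}$. Put $\theta=e^{-\varepsilon/4}$ and $\bar s=\kappa s/(1-\theta)$. By (9) and plausibility,

$$\tilde s_t\le\theta^2s_t+\kappa s=\theta(\theta s_t)+(1-\theta)\bar s\le\max\{\theta s_t,\bar s\}.$$

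The numbers $d_t=g(s_t)-g(\tilde s_t)$ are nonnegative. Writing $PA$ for the concatenation,

$$\sum_td_t=I(A)+I(P)-I(PA)\le I(P).$$

Steps with $s_t=0$ contribute nothing. The other steps fall into two cases.

*Case $\tilde s_t\le\theta s_t$.* The function $F(u)=\log(1+e^u)$ satisfies $F'/F\ge1/(1+F)$, and $F(u)\le2\gamma_1$ for $u\le\log s_t^2$. Integrating over an interval of length $\varepsilon/2$ gives $g(\theta s_t)\le g(s_t)e^{-\varepsilon/(2+4\gamma_1)}$. By (2), $g(s_t)\le Kd_t$.

*Case $\tilde s_t\le\bar s$.* By (2), $g(s_t)\le d_t+g(\bar s)\le d_t+\Lambda g(s)$.

Summing over $t$ gives

$$I(A)\le K\,I(P)+\Lambda B\,g(s).$$

The $j$-th step of $A'$ adds $g(s)$ to $I(P)$. It therefore multiplies the positive part of $I(A)-KI(P)$ by at most $e^{-K/(\Lambda B)}$. After $B$ steps, $I(A)-KI(A')\le e^{-K/\Lambda}I(A)$. This is the first inequality of (7), and the second follows from (2). For (8), take $m=\mu$, $b=\sqrt\beta$ and $b_-=b_+=e^{\varepsilon/2}\sqrt\beta$. ∎

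Now consider complete runs, in which the mean is updated as feedback arrives. Let $k$ be the prior kernel, and let $\mu_{fb[t]}$ be the mean available at round $t$.

**Corollary 7.** *Take two $T$-round runs of GP-UCB or GP-BUCB on the same $f$, with any feedback schedules and constant parameters $\beta$ and $\beta'$. Suppose that $f$ attains its maximum and that each run satisfies $|f-\mu_{fb[t]}|\le a\,\sigma_{t-1}$ on $D$ for all $t\le T$. If $\beta\ge a^2$ and $\beta'\ge16\beta$, their total information gains satisfy $I\le(102+5\gamma_1)I'$.*

*Proof.* Take $m=f$. The scores of the first run lie between $f$ and $f+(\sqrt\beta+a)\sigma_{t-1}$, so that run is $(\sqrt\beta+a)$-plausible. For the second run take $b_\pm=\sqrt{\beta'}\pm a$. Then $\varepsilon\ge2\log\frac32$ and $\kappa\le\frac53$, so $K+\Lambda\le102+5\gamma_1$. ∎

The hypothesis is the usual confidence event. Suppose $D$ is finite, $f$ is drawn from the prior, and the pending information never exceeds $C$. Then the event has probability at least $1-\delta$ for each run, with $a^2=2e^{2C}\log(|D|T^2\pi^2/(6\delta))$ [1, 2].

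The orders in (5) and (8) cannot be improved. Let $\rho_{\rm level}(\gamma,\varepsilon)$ be the supremum of $I^L(\beta)/I^L(e^\varepsilon\beta)$ over all finite instances with $\gamma_1\le\gamma$ and all levels for which the denominator is positive. Define $\rho_{\rm size}(\gamma,\varepsilon)$ in the same way over all sizes $B$.

**Theorem 8.** *For all $\varepsilon>0$, with absolute implied constants,*

$$\rho_{\rm level}(\gamma,\varepsilon)=\Theta\Big(1+\frac\gamma\varepsilon\Big)\quad(\gamma>0),\qquad \rho_{\rm size}(\gamma,\varepsilon)=\Theta\Big(1+\frac\gamma\varepsilon+\frac1{\varepsilon^2}\Big)\quad\big(\gamma\ge\tfrac12\log2\big).$$

*Proof.* The upper bounds are (5) and (8). A single decision shows that both suprema are at least $1$; for $\rho_{\rm level}$, let $L$ decrease to its mean.

For small $\varepsilon$, Example 2 with $\eta=e^{\varepsilon/2}-1$ and $B=\lfloor(127\eta)^{-2}\rfloor$ gives $\rho_{\rm size}=\Omega(\varepsilon^{-2})$. For other $\varepsilon$ that term is bounded.

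It remains to obtain $\Omega(\gamma/\varepsilon)$. Put $r=e^{\varepsilon/2}$, $S^2=e^{2\gamma}-1$ and $L=0$, and compare $\beta=1$ with $\beta'=r^2$. Both constructions below contain a decision $z$ with standard deviation $S$ and mean $-S$. Its score is never positive in the first run. In the second run its score starts at $(r-1)S$, it is selected first, and all scores then become strictly negative. The second run thus collects exactly $\gamma$.

It suffices to treat level termination. If a decision with mean $0$ and variance $0$ is added and $B$ is large, the first run makes all its positive-score selections as before. The second run spends the rest of its batch on the new decision.

*First construction.* Let $n$ be the largest integer strictly below $(1-e^{-2\gamma})/(1-e^{-\varepsilon})$, and suppose $n\ge1$. For $0<s<S$ and small $\delta>0$, put

$$f(x_i)=-s+\delta+s\zeta_i\quad(1\le i\le n),\qquad f(z)=-S+\frac S{\sqrt n}\sum_i\zeta_i .$$

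The first run selects each $x_i$ once. The second run selects $z$, because $(r-1)S>(r-1)s+\delta$. This multiplies every variance by at most $1-(1-e^{-2\gamma})/n<r^{-2}$, so all scores become negative when $\delta$ is small. Letting $s\uparrow S$ gives ratios tending to $n$.

Whether or not $n\ge1$, we have $n+1\ge(1-e^{-2\gamma})/\varepsilon$. So for $\gamma<8$ both suprema are at least $\max\{1,n\}\ge\gamma/(18\varepsilon)$.

*Second construction.* Put $q=4e^\varepsilon$ and suppose $\gamma\ge3\log q$. Define

$$J=\Big\lfloor\frac{\gamma}{3\log q}\Big\rfloor,\quad N=\Big\lceil\frac{J\log q}{17\varepsilon}\Big\rceil,\quad R=\frac1{2(e^\varepsilon-1)},\quad v_j=q^{-j},\quad c_j=\frac{Sq^{-j}}{3\sqrt{1+R}} .$$

Let $f(z)=-S+S\xi$. For $1\le j\le J$ and $1\le i\le N$, include a decision of *stage* $j$ with

$$f(x_{j,i})=-c_j\sqrt{(1+R)v_j}+c_j\big(\xi+\sqrt{Rv_j}\,\zeta_{j,i}\big).$$

These decisions have standard deviation at most $S/12$, so $\gamma_1=\gamma$. When $\xi$ has posterior variance $v$, an unused decision of stage $j$ has first-run score

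$$W_j(v)=\frac{c_j(v-v_j)}{\sqrt{v+Rv_j}+\sqrt{(1+R)v_j}} .$$

A used decision has variance $c_j^2(\omega^2v+\omega Rv_j)$ for some $\omega\in(0,1)$, so it scores lower than an unused one of its stage.

In the second run, the initial score of any $x_{j,i}$ is at most

$$W_j(1)+\frac{(r-1)S}{12}\le\frac{S}{3(1+R)\sqrt q}+\frac{(r-1)S}{12}\le\frac34(r-1)S .$$

So $z$ is selected, and $v$ becomes $e^{-2\gamma}$. The score of $z$ is then $(re^{-\gamma}-1)S<0$. The score of stage $j$ is negative exactly when $v_j>2e^{\varepsilon-2\gamma}$. This holds because $v_j\ge e^{-\gamma/3}$ and $2e^\varepsilon<e^{\gamma/3}$.

For the first run, note that

$$j\ge2\ \text{ and }\ v\ge2v_{j-1}\quad\Longrightarrow\quad W_j(v)<W_{j-1}(v). \tag{10}$$

Indeed, $c_j=c_{j-1}/q$, the factor $v-v_j$ is less than $2(v-v_{j-1})$, and the denominator shrinks by a factor of at most $\sqrt q$. Since $q\ge4$, the product of these factors is below $1$.

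We show by induction that the run makes $N$ steps, with $v\ge e^{-17\varepsilon t}$ after step $t$. Before step $t\le N$, every stage has an unused decision, and $v>v_J$ by the induction hypothesis. Some score is therefore positive, and the run selects an unused decision of a stage $j$ with $v>v_j$. By (10), or by $v\le1$ when $j=1$, we also have $v<2qv_j$. The observation adds at most $1/(Rv_j)$ to the precision $1/v$. The precision is thus multiplied by at most

$$1+\frac{2q}R=1+16e^\varepsilon(e^\varepsilon-1)\le e^{17\varepsilon},$$

which completes the induction.

Each of these selections has variance at least $c_j^2(1+R)v_j\ge S^2e^{-\gamma}/9$. Since $e^\gamma\ge64$, its gain is at least $\gamma/4$. The ratio is therefore at least $N/4\ge\gamma/(408\varepsilon)$.

Finally, if $8\le\gamma<3\log q$, then $\varepsilon>1$ and $\gamma/\varepsilon<8$, so the lower bound $1$ suffices. ∎

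As $\gamma\to0$ with $\varepsilon/\gamma\to0$, the first construction gives a ratio of $(2-o(1))\gamma/\varepsilon$. The best constant in place of $3$ in (5) thus lies between $2$ and $3$; it is not determined here.

The circular choice of $C$ can now be examined. At most $n=B-1$ observations are pending in a batch. Call $C$ *self-consistent* if $I_n(e^{2C}\alpha)\le C$. The worst-case value $\gamma_n$, computed for the current posterior, is always self-consistent. One might hope for a much smaller value when the uninflated batch collects far less than $\gamma_n$. Beyond a logarithmic threshold, no value $C\ge1$ achieves this.

**Corollary 9.** *Let $n\ge1$ and $\Delta=\max\mu-\min\mu$. Every self-consistent $C\ge1$ satisfies*

$$I_n(\alpha)\le2C+2\gamma_1+9. \tag{11}$$

*If $I_n(\alpha)\ge\log(1+n\Delta^2/\alpha)+2\gamma_1+9$, then every self-consistent $C\ge1$ is at least $\gamma_n/4$.*

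*Proof.* Inequality (8) with $\varepsilon=2C$ gives $I_n(\alpha)\le2C+5+2\gamma_1+4/C$, which implies (11).

For the second assertion, put $\beta=e^{2C}\alpha$. Among the $n$ steps of the $\beta$ run, choose one with the smallest gain $g(s)$, and let $P$ be the preceding selections. Then $I(P)\le C$ and $ng(s)\le C$. The derivation of (9) gives $\sigma_P\le\Delta/\sqrt\beta+s$ everywhere.

Since $1+(y+s)^2\le(1+2y^2)(1+2s^2)$, we have $g(y+s)\le y^2+2g(s)$. Appending a most informative sequence of length $n$ to $P$ now yields

$$\gamma_n\le I(P)+n\,g\big(\Delta/\sqrt\beta+s\big)\le3C+\frac{n\Delta^2}{\alpha}e^{-2C}.$$

By (11) and the hypothesis, $e^{2C}\ge1+n\Delta^2/\alpha$. The last term is therefore less than $1\le C$, and $\gamma_n\le4C$. ∎

This corollary concerns information about $f$ as a whole. It does not rule out a smaller inflation justified by pointwise variance ratios, as in GP-AUCB Local [1] or in [5].

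## CLAIMS

What is proved is:

1. For batches ended at a common level, multiplying $\beta$ by $e^\varepsilon>1$ divides the hallucinated information by at most $1+3\gamma_1/\varepsilon$. This order is optimal for all $\gamma_1$ and $\varepsilon$ (Theorems 3 and 8).

2. In the setting of claim 1, the loss is an additive $O(1/\varepsilon)$ for the linear, squared exponential and Matérn ($\nu>d/2$) kernels on a compact domain, uniformly in the mean, the past data and the level (Corollary 5).

3. For batches of a common size, the factor is $O(1+\gamma_1/\varepsilon+1/\varepsilon^2)$. This order is optimal for $\gamma_1\ge\frac12\log2$, whereas independent decisions suffer no loss (Theorems 6 and 8, Proposition 1).

4. On the usual confidence event, a complete run with constant parameter $\beta'\ge16\beta$ gains at least a $1/(102+5\gamma_1)$ fraction of the information of an equally long run with a valid constant parameter $\beta$ (Corollary 7).

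5. If the uninflated batch reaches the logarithmic threshold of Corollary 9, every self-consistent information bound $C\ge1$ is at least $\gamma_{B-1}/4$, with $\gamma_{B-1}$ computed for the current posterior.
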